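# A Short Proof of the Error Expansion for Asymptotically Optimal Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mohlin (2018) expands the mean square error (MSE) of a regression tree and deduces a locally optimal cell size and the rate $n^{-2/3}$. This paper gives a short proof that covers his fixed and random designs together, using only the mean and variance of the number of observations in a cell. With one regressor all conclusions of his main theorem are recovered, under the moment smoothness that his proof uses. With $d\ge2$ regressors the printed theorem is false: in a Gaussian linear model it fails at almost every point. The same short proof gives the corrected statement, whose rate is $n^{-2/(d+2)}$.

**Keywords:** Regression Trees; Regressogram; Partitioning Estimators; Mean Square Error.
**JEL codes:** C14; C38.

## 1 Introduction

A regression tree divides the space of regressors into boxes and predicts by averaging within each box (Breiman et al. 1984). Large boxes cause bias and small boxes cause variance. The main theorem of Mohlin (2018) quantifies this trade-off at a given point and solves for the best cell size. It appears there as theorem 1 for a fixed design and theorem 2 for a random design. This paper simplifies the proof.

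The theorem cannot be proved exactly as printed, for two reasons. First, it measures bias by the volume of a cell, where side lengths are needed. The two agree when $d=1$, and proposition 1 refutes the printed statement for every $d\ge2$. Second, it assumes a smooth joint density, whereas its proof uses smooth conditional moments. Remark 1 shows that the former is not enough. Theorems 1 and 2 below make these corrections. For $d=1$ they contain every conclusion of the originals, including the remainder terms.

The idea is as follows. An average of $r$ observations has variance $v/r$. Replace this function of $r$ by its tangent line at the expected count $\lambda$. The error is at most a constant times $(1-r/\lambda)^2$. That factor equals one at $r=0$, so the same bound covers the empty cell. Its expectation is the variance of the count divided by $\lambda^2$, and one inequality therefore settles both designs.

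The shortest related argument I know is in Györfi et al. (2002, lemma 4.1 and theorem 4.3). It conditions on the count, as I do, and gives an upper bound on the integrated error. Tan et al. (2021, proposition A.1) give two-sided bounds, and Cattaneo and Farrell (2013) give an integrated expansion. The bias calculation below is the standard one; see Arlot and Genuer (2014, proposition 3) for uniform regressors. Linearising a random denominator is a classical device for ratio estimators (Cochran 1977, chapter 6), and Neumeyer et al. (2025) compare reciprocal cell counts with $1/\lambda$ through higher binomial moments.

The rate $n^{-2/(d+2)}$ is well known. The linear model in the counterexample is that of Bettinger et al. (2026, proposition 5), who prove a lower bound of this order at a corner of the cube. Here the lower bound is obtained, along a subsequence, at almost every point.

## 2 Model

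### 2.1 Data

Let $\mathcal X\subset\mathbb R^d$ be a compact box. The pair $(X,Y)$ has density $f$ on $\mathcal X\times\mathbb R$, with marginal density $f_X>0$. Assume $\mathbb E Y^2<\infty$, since otherwise every tree has infinite integrated error. Write $m(s)=\mathbb E[Y|X=s]$ and $\sigma^2(s)=Var(Y|X=s)$. The latter is positive because the conditional law has a density. Fix $x\in\mathcal X$.

**Assumption 1** *As $s\to x$ in $\mathcal X$,*
$$
\begin{aligned}
f_X(s)&=f_X(x)+O(|s-x|),\\
m(s)&=m(x)+\nabla m(x)\cdot(s-x)+O(|s-x|^2),\\
\sigma^2(s)&=\sigma^2(x)+O(|s-x|).
\end{aligned}
$$

**Remark 1** Mohlin assumes that $f$ is three times differentiable at $x$, and then Taylor expands $f_X$, $m$ and $\sigma^2$. Assumption 1 keeps only the first terms of those expansions. It holds, for example, if near $x$ the function $f(\cdot,y)$ and its first two derivatives are continuous and bounded by $G(y)$, where $\int(1+y^2)G(y)\,dy<\infty$.

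Smoothness of $f$ alone does not suffice. Let $\varphi$ be the standard normal density, and on $\mathcal X=[-\frac12,\frac12]$ put
$$
f(s,y)=(1-s^2)\varphi(y)+s^2\varphi(y-1/s),\qquad f(0,y)=\varphi(y).
$$
This density is bounded and infinitely differentiable, with $f_X=1$ and $m(s)=s$. Yet $\sigma^2(0)=1$, while $\sigma^2(s)=2-s^2$ for $s\ne0$. The variance of the prediction at $0$ is then asymptotically twice the value in his theorem 1.

### 2.2 Trees

A tree $\mathcal C$ is a partition of $\mathcal X$ into $k$ boxes, obtained by successive axis-parallel splits. As in Mohlin's theorem, it may depend on $f$ and on the sample size $n$, but not on the sample. For a fixed $\rho\in(0,1)$, it is *feasible* if the ratio of any two cell probabilities is at least $\rho$. Every cell probability $p$ then satisfies
$$
\rho/k\le p\le 1/(\rho k).\tag{1}
$$

Let $C$ be the cell containing $x$. Denote its probability by $p$, its side lengths by $h_1,\dots,h_d$, its volume by $h$, and its diameter by $D$. Define
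$$
b=\mathbb E[Y|X\in C]-m(x),\qquad v=Var(Y|X\in C),\qquad \delta_j=\frac{\mathbb E[X_j|X\in C]-x_j}{h_j}.
$$
Thus $\delta_j\in[-1,1]$. Mohlin's $\delta_j$ is the absolute value of this one.

### 2.3 Prediction Error and Optimality

For a prediction $\hat Y$ and a test observation independent of the sample, put
$$
MSE(x)=\mathbb E[(Y-\hat Y(x))^2|X=x]=\sigma^2(x)+\mathbb E(\hat Y(x)-m(x))^2,
$$
and $MISE=\int MSE(s)f_X(s)\,ds$. A tree is *optimal* if it minimises $MISE$ among feasible trees. The notation $a_n\asymp a_n'$ means that $a_n/a_n'$ is eventually bounded between two positive constants.

### 2.4 Prediction

In the *random design* the sample consists of $n$ independent copies of $(X,Y)$. In the *fixed design* a cell of probability $p$ receives exactly $np$ independent draws from the law of $(X,Y)$ conditional on that cell. Feasibility then also requires these numbers to be integers.

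Let $N$ be the number of observations in $C$. The prediction $\hat Y(x)$ is their mean response if $N\ge1$, and the mean of all $n$ responses if $N=0$. In both designs $\mathbb EN=\lambda:=np$. In the fixed design $Var(N)=0$, and in the random design $Var(N)\le\lambda$.

## 3 Results

### 3.1 Preliminary Results

All proofs are in the appendix. Put
$$
\Delta=MSE(x)-\sigma^2(x)-b^2-\frac v\lambda,\qquad K=2\,\mathbb E(Y-m(x))^2+b^2+2v.
$$

**Lemma 1** *In either design, if $p\le\frac12$ and $\lambda\ge1$, then*
$$
|\Delta|\le K\,\frac{Var(N)}{\lambda^2}.
$$
*In the fixed design $\Delta=0$ for every $p$.*

**Lemma 2** *Under assumption 1, as $D\to0$,*
$$
p=f_X(x)h\,(1+O(D)),\qquad b=\sum_j\partial_jm(x)\,\delta_jh_j+O(D^2),\qquad v=\sigma^2(x)+O(D).
$$
*If $d=1$, then $p\to0$ implies $D\to0$.*

### 3.2 *MSE*- and *MISE*-Optimal Trees

#### 3.2.1 Fixed Design

**Theorem 1** *Let assumption 1 hold. Take any sequence of feasible trees, optimal or not, with $k\to\infty$ and $k/n\to0$. If $d\ge2$, suppose also that $D\to0$. In the fixed design,*
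$$
MSE(x)=\sigma^2(x)+\Big(\sum_j\partial_jm(x)\,\delta_jh_j\Big)^2+O(D^3)+\frac{\sigma^2(x)}{f_X(x)nh}+O\Big(\frac D{nh}\Big).\tag{2}
$$
*Hold the offsets $\delta_j$ and the proportions $h_j/h^{1/d}$ fixed, and let $\beta=\sum_j\partial_jm(x)\,\delta_jh_j/h^{1/d}$. If $\beta\ne0$, the sum of the leading terms in (2) is uniquely minimised by*
$$
h^*=\left(\frac{d\,\sigma^2(x)}{2nf_X(x)\beta^2}\right)^{d/(d+2)}.\tag{3}
$$
*This choice, and more generally any cells with $h\asymp n^{-d/(d+2)}$ and $D=O(h^{1/d})$, gives*
$$
MSE(x)=\sigma^2(x)+O\big(n^{-2/(d+2)}\big).\tag{4}
$$

For comparison, write $B=\sum_j\partial_jm(x)|\delta_j|$. Mohlin's equations (7)–(9) assert, for every $d$, the expansion, minimiser and rate
$$
MSE(x)=\sigma^2(x)+h^2B^2+O(h^3)+\frac{\sigma^2(x)}{f_X(x)nh}+O(n^{-1}),\tag{M7}
$$
$$
h^*=\left(\frac{\sigma^2(x)}{2nf_X(x)B^2}\right)^{1/3},\tag{M8}
$$
$$
MSE(x)=\sigma^2(x)+O(n^{-2/3}).\tag{M9}
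$$
He also holds the offsets fixed when minimising. If $d=1$ then $D=h_1=h$ and $\beta^2=B^2$, so (2)–(4) are exactly (M7)–(M9).

#### 3.2.2 Random Design

For the random design Mohlin gives the variance term only as $O((nh)^{-1})$, and the best cell size only as $O(n^{-1/3})$. Lemmas 1 and 2 suffice for that precision. One further computation identifies the constants.

**Theorem 2** *In the random design, theorem 1 holds with an additional remainder $O((nh)^{-2})$ in (2). In particular (3) and (4) are unchanged.*

Formula (3) optimises the leading terms at one point. Under global conditions, the rate also holds for exact minimisers of $MISE$.

**Corollary 1** *Let $d=1$. Suppose that $m$ is continuously differentiable and not constant, and that $f_X$ and $\sigma^2$ are bounded above and away from zero. In either design, any sequence of optimal trees with $k\to\infty$ and $k/n\to0$ has $k\asymp n^{1/3}$ and satisfies (M9) uniformly in $x$.*

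### 3.3 A Counterexample with Several Regressors

**Proposition 1** *Let $d\ge2$, let $X$ be uniform on $[0,1]^d$, and let $Y=X_1+\dots+X_d+Z$, where $Z$ is standard normal and independent of $X$.*

**(a)** *Take any sequence of feasible trees with $k\to\infty$ and $k/n\to0$. At $x=0$, and at almost every $x$, (M7) fails in the fixed design and (M9) fails in both designs.*

**(b)** *In the fixed design optimal trees exist, and every sequence of them has $k\to\infty$ and $k/n\to0$. The same is true of trees that minimise $MSE(0)$.*

The printed theorem therefore fails whether optimality is understood globally or pointwise.

## 4 Discussion

Mohlin's proof integrates Taylor polynomials coordinate by coordinate. For the random design it then splits the sum $\sum_{r\ge1}\Pr(N=r)/r$, applies a Chernoff bound (his lemma 6), and derives a separate exponential estimate for empty cells (his lemma 7). The argument of Györfi et al. (2002) avoids the Chernoff bound, but still uses an inverse binomial moment and a separate estimate of $\Pr(N=0)$.

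Lemma 1 needs no tail bound, inverse moment or empty-cell probability. The form of the binomial law enters only when the remainder is sharpened beyond Mohlin's statement. Lemma 2 needs only the fact that averaging preserves a uniform error bound.

The error for $d\ge2$ occurs in the expansion of the cell mean in the proof of his theorem 1. There the average of $s_j-x_j$ over the cell is evaluated as $\delta_jh$, whereas it is $\delta_jh_j$, with a sign.

## 5 Conclusion

A tangent line and the variance of the cell count give the local error expansion of a regression tree in both designs. The cube-root rule for the cell size is correct with one regressor. With several regressors it must be replaced by (3).

## References

Arlot, S. and Genuer, R. (2014), 'Analysis of purely random forests bias', arXiv:1407.3939.

Bettinger, J., Portier, F. and Saumard, A. (2026), 'Revisiting local regression: shape regularity, uniform rates, and the limits of random splits', arXiv:2606.28641.

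Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984), *Classification and Regression Trees*, Wadsworth.

Cattaneo, M. D. and Farrell, M. H. (2013), 'Optimal convergence rates, Bahadur representation, and asymptotic normality of partitioning estimators', *Journal of Econometrics* **174**(2), 127–143.

Chao, M. T. and Strawderman, W. E. (1972), 'Negative moments of positive random variables', *Journal of the American Statistical Association* **67**, 429–431.

Cochran, W. G. (1977), *Sampling Techniques*, 3rd edn, Wiley.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002), *A Distribution-Free Theory of Nonparametric Regression*, Springer.

Mohlin, E. (2018), 'Asymptotically optimal regression trees', Working Paper 2018:12, Department of Economics, Lund University.

Neumeyer, N., Rabe, J. and Trabs, M. (2025), 'Asymptotic confidence bands for the histogram regression estimator', arXiv:2508.12391.

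Tan, Y. S., Agarwal, A. and Yu, B. (2021), 'A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds', arXiv:2110.09626.

## 6 Appendix

### 6.1 Proofs: Preliminaries

**Proof of Lemma 1.** For each possible value $r$ of $N$, let $g(r)=\mathbb E[(\hat Y(x)-m(x))^2|N=r]$. Given $N=r\ge1$, the prediction averages $r$ independent responses with mean $m(x)+b$ and variance $v$. Hence $g(r)=b^2+v/r$, which settles the fixed design. Given $N=0$, it averages responses from outside $C$, so by convexity
$$
0\le g(0)\le\mathbb E[(Y-m(x))^2|X\notin C]\le2\,\mathbb E(Y-m(x))^2.
$$
Subtract the tangent line by setting $e(r)=g(r)-b^2-v(2\lambda-r)/\lambda^2$. Then $|e(0)|\le K$, and $e(r)=(v/r)(1-r/\lambda)^2$ for $r\ge1$. Therefore
$$
|e(N)|\le\frac{K\,(1-N/\lambda)^2}{\max(N,1)}\le K\,\frac{(N-\lambda)^2}{\lambda^2}.\tag{5}
$$
Since $\mathbb EN=\lambda$, we have $\Delta=\mathbb E\,e(N)$. Take expectations in (5). ■

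**Proof of Lemma 2.** On $C$ we have $|s-x|\le D$. Integrating the first line of assumption 1 over $C$ gives $p$. Averaging the second line under the law of $X$ given $X\in C$ gives $b$. The second and third lines give
$$
v=\mathbb E[\sigma^2(X)|X\in C]+Var(m(X)|X\in C)=\sigma^2(x)+O(D)+O(D^2).
$$
For the last claim, choose $\eta>0$ such that $f_X\ge f_X(x)/2$ within distance $\eta$ of $x$. An interval $C\ni x$ then has $p\ge\frac12f_X(x)\min(D,\eta)$. ■

### 6.2 Proofs: *MSE*- and *MISE*-Optimality

#### 6.2.1 Fixed Design

**Proof of Theorem 1.** By (1), $p\to0$ and $\lambda\to\infty$. Thus $D\to0$, by lemma 2 if $d=1$ and by hypothesis otherwise. Substituting lemma 2 into $MSE(x)=\sigma^2(x)+b^2+v/(np)$ gives (2).

The leading terms that depend on $h$ are $\beta^2h^{2/d}+\sigma^2(x)/(f_X(x)nh)$. The derivative of this sum has the sign of
$$
\frac2d\,\beta^2h^{1+2/d}-\frac{\sigma^2(x)}{f_X(x)n},
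$$
which is strictly increasing in $h$ and vanishes at (3). Finally, (2) gives $MSE(x)-\sigma^2(x)=O(D^2+(nh)^{-1})$, and (4) follows. ■

#### 6.2.2 Random Design

**Proof of Theorem 2.** The only change is the term $\Delta$. Lemma 2 gives $K=O(1)$ and $\lambda\asymp nh$, so lemma 1 gives $\Delta=O((nh)^{-1})$. This proves the expansion to Mohlin's precision, and also (4).

For the sharper remainder, integrate the generating function of $N$, as in Chao and Strawderman (1972):
$$
\mathbb E\frac1{N+1}=\int_0^1(1-p+pt)^n\,dt\le\frac1\lambda.
$$
Writing $N-\lambda=(N+1)-(\lambda+1)$, we get for $\lambda\ge1$
$$
\mathbb E\frac{(N-\lambda)^2}{N+1}=(\lambda+1)^2\,\mathbb E\frac1{N+1}-(\lambda+1)\le\frac{\lambda+1}\lambda\le2.
$$
Since $\max(N,1)\ge(N+1)/2$, the first inequality in (5) yields
$$
|\Delta|\le4K/\lambda^2\qquad\text{whenever }p\le\tfrac12\text{ and }\lambda\ge1.\tag{6}
$$
The leading terms, and hence their minimiser, are therefore those of theorem 1. ■

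**Proof of Corollary 1.** Consider any feasible sequence with $k\to\infty$ and $k/n\to0$, and write $b(x)$ to show the dependence on $x$. By (1) and the hypotheses, uniformly in $x$,
$$
h\asymp1/k,\qquad\lambda\asymp n/k,\qquad b(x)=O(1/k),\qquad v\asymp1,\qquad K=O(1).
$$
Lemma 1 and (6) then give, uniformly in $x$,
$$
MSE(x)-\sigma^2(x)\asymp b(x)^2+k/n.\tag{7}
$$
Choose an interval on which $|m'|\ge c>0$. The number of cells inside it is of order $k$. Each has probability of order $1/k$, and satisfies
$$
Var(m(X)|X\in C)\ge c^2\,Var(X|X\in C)\asymp k^{-2}.
$$
Hence $\mathbb E\,b(X)^2\asymp k^{-2}$, and $MISE-\mathbb E\sigma^2(X)\asymp k^{-2}+k/n$.

A tree with $k_0=\lfloor n^{1/3}\rfloor$ cells, each of probability $\lfloor n/k_0\rfloor/n$ or $\lceil n/k_0\rceil/n$, is feasible for large $n$. Comparison with it shows that the optimal sequence has $k^{-2}+k/n=O(n^{-2/3})$. Thus $k\asymp n^{1/3}$, and (7) gives (M9). ■

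### 6.3 Proofs: Counterexample

**Proof of Proposition 1.** Here $\sigma^2=f_X=1$, $p=h\le1$, $v\ge1$, and $K$ is bounded. On a cell with centre $c$ we have $b(x)=\sum_j(c_j-x_j)$.

**(a)** The longest side of a cell has length at least $h^{1/d}$. Integrating along that side first shows that $|b(x)|<\varepsilon h^{1/d}$ on at most a fraction $2\varepsilon$ of the cell. For each $n$, this inequality therefore holds on a subset of $[0,1]^d$ of measure at most $2\varepsilon$. By Fatou's lemma, the set where it holds for all large $n$ also has measure at most $2\varepsilon$. Letting $\varepsilon\downarrow0$, we find that for almost every $x$ there is an $\varepsilon>0$ such that
$$
b(x)^2\ge\varepsilon^2h^{2/d}\quad\text{for infinitely many }n.\tag{8}
$$
At $x=0$ this holds with $\varepsilon=\frac12$, because $b(0)=\frac12\sum_jh_j$.

In the fixed design, lemma 1 gives, for the $n$ in (8),
$$
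MSE(x)-1-\frac1{nh}\ge\varepsilon^2h^{2/d}\ge\varepsilon^2h.
$$
According to (M7) the left side is $O(h^2+n^{-1})$. That is $o(h)$, since $h\to0$ and $nh\to\infty$ by (1). So (M7) fails.

In either design, lemma 1 and (6) give, for large $n$ in (8),
$$
MSE(x)-1\ge\varepsilon^2h^{2/d}+\frac1{2nh}\ge\min(\varepsilon^2,\tfrac12)\,n^{-2/(d+2)}.
$$
The last step uses the first term if $h\ge n^{-d/(d+2)}$ and the second term otherwise. Since $2/(d+2)<2/3$, (M9) fails.

**(b)** Every node of a feasible tree has a volume that is a positive multiple of $1/n$. So there are fewer than $n$ splits, with finitely many choices for each. The tree with one cell is feasible, and hence both minima are attained.

The average of $b^2$ over a cell is $\sum_jh_j^2/12\ge h^{2/d}/12$, and $b(0)^2\ge h^{2/d}/4$. By lemma 1 and (1), both $MISE-1$ and $MSE(0)-1$ are therefore at least
$$
\tfrac1{12}(\rho/k)^{2/d}+\rho k/n.\tag{9}
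$$

Now fix an integer $q\ge2$. Cut the cube into $q$ slabs along the first axis, cut each slab into $q$ parts along the second axis, and so on. At each step share the observations as evenly as possible, and give a part with $r$ observations the volume $r/n$. As $n\to\infty$ these trees converge to the regular grid of side $1/q$. They are therefore eventually feasible, and by lemma 1 they satisfy
$$
\limsup_{n\to\infty}\,\sup_x\,(MSE(x)-1)\le d^2/q^2.
$$
Since $q$ is arbitrary, both minima tend to $1$. So (9) tends to zero along any sequence of minimisers, which forces $k\to\infty$ and $k/n\to0$. ■
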